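# Tight Makespan Bounds for Multi-Robot Path Planning on Fully Occupied Grids with Ten or More Rows and Arbitrary Cross Aisles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu showed that labeled robots filling a rectangular grid can be rearranged in time proportional to its side lengths. On average, his plans are optimal up to a constant factor in both makespan and total distance. His method needs short cycles everywhere, and we determine what happens when many of them are removed. Take a fully occupied grid with $a\ge 10$ rows of length $m$, and keep the vertical edges in only $b$ columns, including the first and the last. For every placement of these columns, the worst-case optimal makespan is

$$\Theta\Big(m\Big(1+\frac ab+\max_{1\le s\le m}\frac{\log (m/s)}{\kappa(s)}\Big)\Big),$$

where $\kappa(s)$ is an explicit weighted count of the length-$s$ windows that contain a kept column. The lower bound holds for all but an exponentially small fraction of instances. A deterministic polynomial time algorithm attains the upper bound, so average case constant factor makespan optimality extends to all these layouts. The simultaneous guarantee on distance does not extend. On certain ten-row layouts with $n$ vertices, every plan for almost every instance misses the optimal makespan or the optimal distance by a factor $\Omega(\sqrt{\log n/\log\log n})$.

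## I. Introduction

Warehouse robots travel along single-lane aisles and can change aisles only at cross aisles. Cross aisles take up storage space, so it matters how many are needed and where they should go.

The theory of fast routing at full density concerns floors with far more connections. Yu's SplitAndGroup algorithm [1] solves every instance on an $m\times a$ grid in $O(m+a)$ steps. It relies on exchanging neighboring robots locally and in parallel, a property that [1] calls well-connectedness. The same paper shows that figure-8 graphs, which have long corridors, need $\Omega(n\log n)$ steps on $n$ vertices. These two results leave open how much connectivity the $O(m+a)$ bound requires, and what replaces it when connectivity is insufficient.

We answer both questions for fully occupied grids with at least ten rows whose vertical edges are confined to a set of columns containing the two outer ones. The answer depends on the placement of these columns at every length scale. For example, with ten rows and $\Theta(\log m)$ cross aisles, the makespan is $\Theta(m)$ for even or geometric spacing. It is $\Theta(m\log m)$ if the cross aisles are packed at the two ends.

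**Contributions.** For this class of environments we prove the following.

1. A multi-scale lower bound on the makespan holds for almost all instances (Proposition 2).
2. A polynomial time algorithm matches this bound on all instances (Theorem 3). It is therefore an average case $O(1)$-approximation on every layout in the class (Theorem 11).
3. For $10\le a\le m$, the $O(m)$ makespan bound of [1] can be retained with $\Theta(a+\log m)$ cross aisles and no fewer. We characterize the placements that retain it (Corollary 12).
4. On some ten-row layouts, almost no instance has a plan that is constant factor optimal in both time and distance (Theorem 13).

The constants are large, and we have not tried to reduce them.

**Organization.** Section II discusses related work. Section III defines the problem and proves the lower bound. Section IV constructs the matching plans, and Section V derives their complexity and optimality properties. Section VI treats total distance, and Section VII concludes.

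## II. Related Work

On full rectangular grids, Demaine et al. [2] and Yu [3] strengthened the makespan guarantee of [1] to a constant factor on every instance. Guo and Yu [4] obtained makespan $4m+8a$ at full density for $m\ge a\ge3$. They obtained smaller constants for random instances at lower densities, also with regularly placed unit obstacles. Fekete et al. [5] studied fully occupied simple polyominoes covered by $2\times2$ squares. All these environments have short cycles everywhere.

For general graphs, Yu and Rus [6] proved an $O(n^2)$ bound on solvable fully occupied instances. McManamon and Yu [7] proved that this order is attained on a cycle with one chord of any fixed span. They also simulate parallel swaps by rotations on supporting subgraphs, with an overhead that grows with the size of the supports. These results do not determine the order of the makespan when long corridors of different lengths are present.

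We borrow several ideas. Our lower bound refines the counting argument of [1] by ignoring the order of robots within small sets, as Aggarwal and Vitter [8] do for external memory. The use of edge colorings to route permutations is classical [9]. Permuting a stream with switched delay lines is the principle of time slot interchangers [10], and geometrically growing buffers appear in pipelined merge sorting [11]. The gadget in Lemma 7 is the delay commutator of pipelined Fourier transforms [12]. Undoing preparatory moves to restore bystanders is standard; see [13].

In those hardware designs, the designer chooses the delay lines and switches. Here they must be found in a given layout, and must use a constant fraction of its capacity at all scales at once.

## III. Preliminaries

### A. Multi-Robot Path Planning on Aisle Grids

Let $m,a\ge2$ and $\{1,m\}\subseteq X\subseteq\{1,\dots,m\}$, and put $b=|X|$. The *aisle grid* $G(m,a,X)$ is the grid with $m$ columns and $a$ rows from which all vertical edges outside the columns of $X$ have been deleted. It has $n=am$ vertices.

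The columns in $X$ are *cross aisles*. The interval between consecutive cross aisles is a *gap*, and the part of one row across a gap is a *corridor*. Lengths count edges. Two adjacent rows, joined in columns $1$ and $m$, form a cycle called a *ring*.

We use the motion model of [1]. Every vertex holds one labeled robot. In a step, each robot waits or crosses an edge. Two robots may not reach the same vertex or cross one edge in opposite directions. A step therefore rotates a family of vertex-disjoint cycles, and every plan can be reversed.

An instance is a permutation $\pi$ of the vertices, sending starts to goals. The *makespan* of a plan is its number of steps, and its *total distance* is its number of edge traversals. *Almost all* means all but a $2^{-\Omega(n)}$ fraction of the $n!$ instances. Logarithms have base two, and all implied constants are absolute.

Put

$$\varphi(c)=\log(1+\min\{a,c\}).$$

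On $[0,\infty)$ this function is nondecreasing, concave and subadditive. Also $1\le\varphi(c)\le c$ for positive integers $c$.

For an integer $1\le s\le m$, cut the columns from left to right into *windows* of $s$ columns, the last possibly shorter. Let $c_w$ be the number of cross aisles in window $w$. Define

$$\kappa(s)=\sum_w\varphi(c_w),\qquad \lambda=1+\frac ab+\max_{1\le s\le m}\frac{\log(m/s)}{\kappa(s)}.$$

### B. Effects of Cross Aisle Placement

At resolution $s$, a plan makes only $O(a\kappa(s))$ bits of decisions per step. The next lemma makes this precise.

**Lemma 1.** *There is a constant $C\ge1$ such that, on every aisle grid and for every $1\le s\le m$, at most $s^n2^{Ca\kappa(s)(T+s)}$ instances can be solved in $T$ steps.*

*Proof.* Pad the plan to $\lceil T/s\rceil$ epochs of $s$ steps. A *sketch* is a partition of the vertices into *parcels*, together with the unordered set of robots in each parcel. Each parcel lies in one row and has diameter less than $s$. Initially, the parcels are the intersections of rows with windows.

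At the start of an epoch, call a parcel *quiet* if all its vertices are at horizontal distance more than $s$ from $X$. Call the robots in all other parcels *active*. In each step, the robots interior to a corridor either all wait or all move in the same direction. A quiet parcel stays in the interior of one corridor throughout the epoch. It is therefore translated by the net shift of that corridor, an integer in $[-s,s]$.

The next sketch consists of the translated quiet parcels and of the remaining vertices, grouped by row and window. It is determined by the old sketch and the following data:

- the net shift of each corridor longer than $2s$;
- the new window and the change of row of each active robot, listed in label order.

Let $q\le\kappa(s)$ be the number of windows meeting $X$. At most $aq$ corridors are longer than $2s$, so their shifts take $O(saq)$ bits. Active robots start within distance $2s$ of $X$, so there are at most $5saq$ of them. Given its old parcel, an active robot has at most four possible new windows. A change of row $\delta$ takes $O(1+\log(1+|\delta|))$ bits in a prefix-free code.

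Let $v_{jw}$ count the vertical moves of robot $j$ in window $w$ during the epoch. By subadditivity, its change of row satisfies

$$\log(1+|\delta_j|)\le\sum_w\varphi(v_{jw}).$$

At most $3sa$ robots visit $w$ during the epoch, and $\sum_jv_{jw}\le sac_w$. Concavity gives $\sum_j\varphi(v_{jw})\le3sa\,\varphi(c_w)$. Summing over $w$, one epoch is described by $O(sa\kappa(s))$ bits.

Hence there are at most $2^{Ca\kappa(s)(T+s)}$ final sketches. Each leaves at most $s$ possible final vertices for each robot. ∎

**Proposition 2.** *On every fully occupied aisle grid, almost all instances require makespan $\Omega(\lambda m)$.*

*Proof.* The first $\lfloor m/2\rfloor$ columns are joined to the rest by $a$ edges. The first $\lfloor a/2\rfloor$ rows are joined to the rest by $b$ edges. Each of these two sets has between $n/3$ and $n/2$ vertices, so in expectation at least $2n/9$ robots must leave it. By Hoeffding's inequality for sampling without replacement [14], at least $n/9$ must leave it in almost all instances. The makespan $T$ then satisfies

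$$T\ge m/9\quad\text{and}\quad T\ge ma/(9b).\tag{1}$$

Let $s$ attain the maximum in $\lambda$. If

$$T+s\le \frac{m(\log(m/s)-3)}{C\kappa(s)},$$

then by Lemma 1 at most $(m/8)^n\le2^{-n}n!$ instances are solvable in $T$ steps. Thus almost all instances also require

$$T+4m\ge\frac{m\log(m/s)}{C\kappa(s)}.$$

By (1), the left side is at most $37T$. Together, the three bounds prove the claim. ∎

## IV. Routing Robots on Aisle Grids with a Matching Makespan

### A. Main Result

**Theorem 3.** *Every instance on a fully occupied aisle grid with $a\ge10$ has a plan of makespan $O(\lambda m)$.*

We call the algorithm DelayAndAlign. It streams a constant fraction of the robots across the grid $O(\lambda)$ times. Each robot's place in the stream has a binary address, and different parts of the grid settle different bits of that address. The construction has four components:

- corridors act as delay lines with adjustable delays (Section IV-B);
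- routing reduces to making two executions agree on all address bits (Section IV-C);
- a bit is settled on a stretch of closely spaced cross aisles, if one exists at its scale (Section IV-D);
- all remaining bits are settled on long gaps (Section IV-E).

Until Section IV-F, assume $m\ge512$. Let $A\ge2$ be the largest power of two with $A\le a/5$. Partition the rows into $A$ *lanes*, each of between five and ten consecutive rows. In each lane, row 1 is the *store*, row 3 is *track 0*, and row 5 is *track 1*. Row 2 is the return path for the store, and row 4 is the return path for both tracks.

### B. Exchanges and Delay Lines

A theta graph consists of three internally disjoint paths between two branch vertices. Three rotations on it exchange the robots at a branch vertex and at any chosen neighbor, and restore all other robots. This is the three-step exchange of [1], [6]; see [7, Lemma 4.2] for this form.

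**Lemma 4.** *If $a\ge3$, the robots across any set of disjoint vertical edges can be exchanged in $O(1)$ steps, with all other robots restored.*

*Proof.* A vertical edge has an endpoint $u$ in a row $r$ with $1<r<a$. Take rows $r-1,r,r+1$ across a gap adjacent to $u$. With the two bounding cross aisles they form a theta graph, which contains the edge and has $u$ as a branch vertex. Each chosen theta graph meets $O(1)$ others. Color them greedily and process the color classes in turn. ∎

By repetition, disjoint vertical intervals of bounded length on cross aisles can be permuted arbitrarily in $O(1)$ steps. All exchanges below are made this way.

A *link* is the part of a track between two cross aisles, not necessarily consecutive.

**Lemma 5.** *Cut each track into links. Give each link of length $g$ an integer delay $\tau$ with $g/2\le\tau\le g$. All tracks can be operated in rounds of $O(1)$ steps so that a robot at the left end of a link at the start of a round reaches its right end exactly $\tau$ rounds later.*

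*Proof.* For each link, choose a periodic sequence of ones and twos with period $\tau$ and sum $g$ per period. In a round where its value is two, *boost* the link as follows. Rotate the rectangle it forms with the return row, moving the track to the right. Then exchange across the vertical edge at the right end. A boost keeps the robot at the right end in place. It advances by one every robot of the link at distance at least two from that end.

All boosts can be made in $O(1)$ batches. After them, advance each whole track by one, by rotating its ring.

Consider a robot entering a link. The next $\tau$ values sum to $g$, so before any round of value two the robot is at distance at least two from the right end. Boosts of neighboring links do not move it. In each round it therefore advances by exactly the current value, and it arrives after $\tau$ rounds. ∎

The default delay is $\tau=g$. We say that a link *gains* $g-\tau$ rounds.

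### C. Passes and Alignment

Let $L=2^\beta\ge2$ be the largest power of two with $L\le m/256$. Let $S$ consist of the first $L$ vertices of every store, so that $|S|=AL=\Omega(n)$. Robots starting in $S$ are *live*.

A live robot occupies a *slot* $(\rho,t)$, with $0\le\rho<A$ and $0\le t<L$. Initially this is vertex $t+1$ of the store in lane $\rho$. We call the bits of $\rho$ *lane bits* and those of $t$ *time bits*. Bit 0 is least significant.

In a *pass*, each store moves one vertex to the left per round. Live robots reaching column 1 are transferred to track 0, and then travel right by Lemma 5. Between rounds, we may make exchanges at link ends.

In each of our passes, the slots of a lane reach column $m$ on track 0 in $L$ consecutive rounds, in order of $t$. There they are transferred back to the store. The pass ends when they occupy $S$ again, after at most $2m$ rounds. A pass thus takes $O(m)$ steps.

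Some exchanges between two live robots will be *optional*. All other operations depend only on the grid. Hence the final position of a robot that is not live does not depend on which optional exchanges are made.

To realize a permutation $\pi$ of $S$, we construct two executions $\Pi$ and $\Pi'$ of the same sequence of passes, with different optional exchanges. Pair the robot starting at $v$ in $\Pi$ with the robot starting at $\pi(v)$ in $\Pi'$. A bit is *aligned* at a point of the sequence if the slots of paired robots there always agree in that bit.

If all bits are aligned at the end, then $\Pi(v)=\Pi'(\pi(v))$ on $S$, and $\Pi=\Pi'$ outside $S$. Running $\Pi$ and then reversing $\Pi'$ realizes $\pi$ and restores all other robots.

For a set $Z$ of $z$ bits, a *$Z$-fiber* is a set of $2^z$ slots that agree outside $Z$.

**Lemma 6.** *At any point, the pairs can be given colors $\gamma\in\{0,\dots,2^z-1\}$ so that, in both executions, each $Z$-fiber contains every color exactly once.*

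*Proof.* Form a bipartite multigraph whose vertices are the fibers of the two executions, with one edge for each pair. It is $2^z$-regular. By König's theorem it has a proper edge coloring with $2^z$ colors. ∎

So if we can permute each $Z$-fiber freely, we can align $Z$ by setting its value to $\gamma$. No other bit changes.

For a time bit $i$, put $s_i=2^{i+3}$. Relative to this bit, a gap is *long* if its length is at least $s_i$. Long gaps divide the cross aisles into *clusters*. Call bit $i$ *dense* if some cluster has its first and last cross aisles at least $32s_i$ apart. Otherwise call it *sparse*.

### D. Aligning the Dense Bits

**Lemma 7.** *Six passes align all dense bits, without changing any other bit.*

*Proof.* Use one pass for each residue of $i$ modulo 6.

**Placement.** Consider the dense bits of one residue in decreasing order. For bit $i$, write $s=s_i$ and $\sigma=2^i$. We choose five cross aisles $p_0<\dots<p_4$, maintaining that all cross aisles chosen so far are at least $s$ apart.

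Since $i$ is dense, some interval of length $32s$ is covered by gaps shorter than $s$. Earlier choices are at least $64s$ apart. Hence some subinterval $[y,y+16s]$ has no earlier choice in its interior.

Let $p_0$ be the first cross aisle at or after $y+s$. Let $p_{j+1}$ be the first at or after $p_j+2s$. Then $p_4<y+14s$, so the separation is maintained. The *span* $[p_0,p_4]$ has length less than $12s$ and contains no earlier choice. Thus every later span lies either outside it or inside one of its four *arms* $[p_j,p_{j+1}]$.

Cut the tracks into links at all chosen cross aisles. Bit $i$ *owns* the links of its span that are not in a later span. The later spans have total length less than $12s/63<s$. In each arm, the owned links therefore have total length at least $s$.

Each of these links has length $g\ge8$ and can gain any integer from $0$ to $\lfloor g/2\rfloor\ge g/3$. So in each arm, either track can gain any prescribed number of rounds up to $2\sigma\le s/3$.

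**Operation.** All lanes are treated alike. The gadget for bit $i$ requires the following condition at $p_0$:

> On each track, time can be cut into consecutive frames of $2\sigma$ rounds so that every block of slots $2j\sigma\le t<2(j+1)\sigma$ fills one frame of one track, in order.

Other frames contain no live robots. The gadget acts as follows.

1. In the first arm, track 0 gains $\alpha\in[0,2\sigma)$ rounds. Choose $\alpha$ so that at $p_1$ the frames of track 1 begin $\sigma$ rounds after those of track 0.
2. Let $(U_0,U_1)$ be the halves of a frame on track 0. Let $(V_0,V_1)$ be the halves of the frame beginning $\sigma$ rounds later on track 1. The halves $U_1$ and $V_0$ reach $p_1$ together. Exchange them there.
3. In the second arm, track 1 gains $\sigma$. Then $U_0,U_1$ reach $p_2$ together, and so do $V_0,V_1$. Slots differing only in bit $i$ are now side by side. Make the optional exchanges given by Lemma 6 to align bit $i$.
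4. In the third arm, track 0 gains $\sigma$. Exchange $U_1$ and $V_0$ back at $p_3$.
5. In the fourth arm, track 1 gains $\alpha$.

Every slot leaves on the track on which it entered, and gains exactly $\alpha+\sigma$ on the owned links.

It remains to check that the gadgets nest. The frame condition holds outside all spans. Inside the span of bit $i$, but outside later spans, each track carries intact half-frames of length $\sigma$. This implies the frame condition for every lower bit.

Moreover, by induction from the innermost spans outward, a complete gadget preserves the tracks and the relative timing of all slots. It therefore does not disturb an enclosing gadget. We may fix the gains in decreasing order of $i$, and then choose the optional exchanges from left to right. ∎

### E. Aligning the Sparse Bits

We now use $P\ge8$ passes in which every gap is a link. Regard the $Pb$ successive visits to cross aisles as one *line* of cross aisles, numbered from 0. Put a gap of length zero between consecutive passes. Two operations are available on this line.

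The first is *sorting*. With default delays, the slots with the same $t$ reach each cross aisle together. There we can apply one layer of odd-even transposition sort to the lanes. Since $R$ layers sort $R$ items [15], $R$ consecutive cross aisles can permute disjoint sets of $R$ consecutive lanes arbitrarily, separately for each $t$. No other operation may intervene. For $R=2$, one cross aisle suffices.

The second is *shifting*.

**Lemma 8.** *Let $Y$ consist of $z$ consecutive time bits with highest bit $i$, and let $Z$ consist of $z$ lane bits. On a gap of length $g\ge s_i$, we can add the value of $Z$ to the value of $Y$ modulo $2^z$, for every live robot. No other bit changes, and the lanes remain synchronized.*

*Proof.* Put $c=2^z$ and $\sigma=2^{i+1-z}$, so that $g\ge4c\sigma$. In a lane whose $Z$-value is $d$, give tracks 0 and 1 the delays

$$g-c\sigma+d\sigma\qquad\text{and}\qquad g-2c\sigma+d\sigma.$$

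Both lie in $[g/2,g]$. A slot whose $Y$-value is $e$ uses track 0 if $e+d<c$, and track 1 otherwise.

A robot entering at relative time $t$ arrives at time $t'+g-c\sigma$, where $t'$ is $t$ with $e$ replaced by $(e+d)\bmod c$. The map $t\mapsto t'$ is a bijection. So at most one live robot per lane arrives in a round, and we put it on track 0. ∎

A *stage* combines the two operations. First it sorts, setting $Z$ to $\gamma-Y$ modulo $2^z$ in both executions, with $\gamma$ from Lemma 6. This permutes each $Z$-fiber, because $Y$ is constant on the fiber. Later, at a long gap, the stage shifts. If neither $Y$ nor $Z$ has changed in between, then $Y$ becomes $\gamma$ and is aligned.

We must place many stages on the line without conflicts. The sorting locations will be chosen so that they use up few long gaps at every scale.

**Stations.** Put $R_u=2^{4^u}$. For $u\ge1$, a *run of level $u$* is a set $\{jR_u,\dots,(j+1)R_u-1\}$ contained in the line. A run of level $u+1$ has $R_u^3$ children of level $u$.

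For each $u\ge1$ with $R_u\le A$, mark in every run of level $u+1$ one child whose longest internal gap is shortest. The maximal marked runs are the *stations*. They are pairwise disjoint. A gap is *open* if it is not internal to a station.

A station of level $u$ will change only lane bits $4^{u-1},\dots,4^u-1$. Their fibers lie within sets of $R_u$ consecutive lanes, so the station can permute them freely. Its *width* is $z_u=3\cdot4^{u-1}$. Lane bit 0 is reserved for sorting at a single cross aisle, which has level 0 and width $z_0=1$.

**Candidates.** Fix a sparse bit $i$. Cut the line into *groups* at its open long gaps. Each station lies within one group.

Every group $D$ except the last supplies a *candidate*, consisting of the gap that follows $D$ and a sorting location. That location is the last station of highest level in $D$. If $D$ has no station, it is the last cross aisle of $D$, with level 0. The candidate's width is that of its location.

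**Lemma 9.** *The candidates for a sparse bit $i$ have total width at least $P\kappa(s_i)/10^4$.*

*Proof.* Let $\kappa'$ be the sum of $\varphi(|K|)$ over the clusters $K$ of the grid. Since $i$ is sparse, each cluster meets at most 33 windows of size $s_i$. Subadditivity gives $\kappa(s_i)\le33\kappa'$.

The grid has at least two clusters, since $32s_i\le m-1$. So each cluster of the line is a cluster of one pass, or the union of the last cluster of one pass and the first of the next. Let $\Phi$ be the sum of $\varphi(|K|)$ over the clusters of the line, and let $q$ be the number of its long gaps. Then

$$\Phi\ge P\kappa'/2,\qquad q\le\Phi,\qquad \varphi(|K|)\le\kappa'\ \text{ for every cluster }K.\tag{2}$$

If a station contains a long gap, so do all its siblings, by the marking rule. Hence at most $q/R_u^3$ stations of level $u$ contain a long gap.

We claim that a run that contains a long gap, and is not contained in a station, contains an open long gap. Use induction on the level. If the given gap is not open, it lies in a station of lower level inside the run. Any sibling of that station lies inside the run, contains a long gap, and is not contained in a station. Apply the induction hypothesis to that sibling.

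Now let $D$ be a group with an internal long gap. Let $u$ be the highest level of a station in $D$ that contains a long gap. Every long gap of $D$ lies in a station of level at most $u$. By the claim, an adjacent sibling of that station contains an open long gap. So every long gap of $D$ lies within $2R_u$ cross aisles of an end of $D$.

All clusters of $D$ but one are therefore contained in its first and last $2R_u$ cross aisles. Since $\varphi(c)\le c$,

$$\sum_{K\subseteq D}\varphi(|K|)\le\max_{K\subseteq D}\varphi(|K|)+4R_u.$$

A group with no internal long gap is a single cluster and needs no error term. Over all groups, the error terms sum to at most $4q\sum_{u\ge1}R_u^{-2}\le\Phi/2$. Discarding the last group and using (2), we obtain

$$\sum_{D\text{ not last}}\varphi(|D|)\ge\Phi/2-\kappa'\ge P\kappa'/8.$$

Finally, suppose the candidate of $D$ has level $u$. Then either $R_{u+1}>A$, or $D$ contains no run of level $u+2$. In the first case $a<10A<2R_{u+2}$. In the second case $|D|<2R_{u+2}$. In both cases,

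$$\varphi(|D|)\le4^{u+2}+1\le24z_u.$$

The total width is thus at least $P\kappa(s_i)/(8\cdot24\cdot33)$. ∎

**Lemma 10.** *Let $0\le i_0<\beta$ and $\mu=\max_{i_0\le i<\beta}(\beta-i)/\kappa(s_i)$. Then $O(1+\mu)$ passes align all sparse bits $i\ge i_0$. Time bits that were aligned before are aligned afterward.*

*Proof.* Take $P=8+\lceil2\cdot10^4\mu\rceil$. Repeatedly let $i\ge i_0$ be the highest sparse bit not yet assigned to a stage. Choose a candidate for $i$ whose gap and sorting location are both unused. If its width is $z$, create a stage for the time bits $i,i-1,\dots,i-z+1$. If this range reaches below 0, truncate it and use correspondingly fewer lane bits.

We show that an unused candidate exists. The earlier stages have disjoint, untruncated ranges above $i$, so their widths sum to less than $\beta-i$.

An earlier stage excludes at most one candidate through its sorting location, and that candidate has the same width. It also excludes at most one through its gap. The group of that candidate is contained in the group of the earlier stage, because groups only split as $i$ decreases. Its width is therefore no larger.

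The excluded candidates thus have total width less than $2(\beta-i)$. By Lemma 9, all candidates together have width at least $2(\beta-i)$. So one remains.

Next we check that the stages do not interfere.

- Sorting is never interrupted. Stations are disjoint, level-0 locations lie outside stations, and shifts use open gaps.
- Different stages change disjoint sets of time bits.
- Different levels change disjoint sets of lane bits.
- No sorting location of the same level lies between a stage's location and its gap, by the definition of a candidate.

Choosing the colorings from left to right, every stage therefore aligns its time bits. All other time bits are unchanged. ∎

### F. Routing All Robots

*Proof of Theorem 3.* Suppose first that $m\ge512$.

**Permuting $S$.** Apply Lemma 7, and then Lemma 10 with $i_0=0$. Since $2^{\beta-i}s_i=8L\le m$, we have $\mu\le\lambda$. After $O(\lambda)$ passes, all time bits are aligned.

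For each $t$, the two executions now differ only by a permutation of the $A$ lanes. Sorting during $\lceil A/b\rceil$ further passes removes this difference. By Section IV-C, every permutation of $S$ can be realized in $O(\lambda m)$ steps, with all other robots restored. Call a vertex set with this property *routable*.

**Covering the grid.** If $S_1,S_2$ are routable and $|S_1\cap S_2|=\Omega(n)$, then $S_1\cup S_2$ is routable. To see this, write a permutation of the union as a product of two involutions. In each involution, first perform the transpositions within $S_1$, and then the remaining ones within $S_2$.

Each transposition left has the form $(x\ y)$ with $x\in S_1\setminus S_2$ and $y\in S_2\setminus S_1$. Handle these in $O(1)$ batches, using distinct helpers $z\in S_1\cap S_2$ and the identity

$$(x\ y)=(x\ z)(y\ z)(x\ z).$$

The image of a routable set under a plan of $O(m)$ steps is also routable, by conjugation. In each lane, $S$ is an arc of $L$ vertices on the ring of rows 1 and 2. Slide these arcs around their rings in increments of at most $L/2$. After a full circuit, slide them into row 2 and continue on the ring of rows 2 and 3, and so on. An arc stays still once its lane is exhausted.

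This produces $O(1)$ routable sets that cover the grid. Consecutive sets share at least $AL/2=\Omega(n)$ vertices. So the whole vertex set is routable.

**Short grids.** If $m<512$, an exchange across a horizontal edge takes $O(1)$ steps. Rotate a ring until the two robots share a vertical edge, exchange them, and rotate back. Disjoint exchanges can be made in $O(1)$ batches. Odd-even transposition sort along the snake path through the rows then takes $O(n)=O(a)$ steps, and $a\le\lambda m$. ∎

## V. Complexity and Optimality Properties of DelayAndAlign

### A. Time Complexity

For $m\ge512$, the algorithm is as follows.

> **DelayAndAlign**$(G,\pi)$
>
> 1. Classify the time bits. Place the gadgets of Lemma 7 and the stages of Lemma 10.
> 2. Express $\pi$ through ring rotations and $O(1)$ permutations of $S$.
> 3. For each of these permutations, construct $\Pi$ and $\Pi'$ by aligning the dense bits, the sparse bits, and the lane bits, in that order. Implement it by $\Pi$ followed by the reverse of $\Pi'$.

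Since $\kappa(s)\ge1$, the line has $O(b\log m)$ cross aisles. Step 1 scans it $O(\log m)$ times. Step 3 computes $O(\log m)$ edge colorings of bipartite multigraphs with at most $n$ edges, and simulates sorting networks. The output has $O(\lambda m)=O(n\log n)$ steps, each of size $O(n)$. The algorithm is therefore deterministic and runs in polynomial time.

### B. Optimality Guarantees

**Theorem 11.** *On every fully occupied aisle grid with $a\ge10$, the optimal makespan is $\Theta(\lambda m)$ in the worst case and for almost all instances. The makespan ratio of DelayAndAlign to the optimum, averaged over all non-identity instances, is $O(1)$.*

*Proof.* The first statement combines Proposition 2 and Theorem 3. The exceptional instances have ratio $O(n\log n)$ and form a $2^{-\Omega(n)}$ fraction, so they contribute $O(1)$ to the average. ∎

For $a\ge10$, the formula gives the following values.

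| Cross aisles | Worst-case and typical makespan |
|---|---|
| Evenly spaced, gap length $k$ | $\Theta(m+k(a+\log m))$ |
| Columns $1,2,4,\dots,m$, with $m$ a power of two | $\Theta(m+ma/\log m)$ |
| $b/2$ adjacent columns at each end | $\Theta\big(m(1+a/b+\log(m/b)/\varphi(b))\big)$ |

In the first case, $\kappa(s)=b$ for $s\le k$, and $\kappa(s)\ge\lfloor m/s\rfloor$ otherwise. In the second, column 1 and the powers of two above $s$ lie in distinct windows, so $\kappa(s)\ge\log(m/s)$. In the third, $\kappa(s)\ge\max\{\varphi(b),b/s\}$ and $\kappa(b)\le3\varphi(b)$.

**Corollary 12.** *Consider a family of fully occupied aisle grids with $10\le a\le m$.*

1. *All instances have makespan $O(m)$ if and only if $b=\Omega(a)$ and $\kappa(s)=\Omega(\log(m/s))$ uniformly in $s$.*
2. *In that case, DelayAndAlign is constant factor optimal in both makespan and total distance on almost all instances.*
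3. *The least number of cross aisles that permits this is $\Theta(a+\log m)$.*

*Proof.* The condition in the first statement says that $\lambda=O(1)$. Under it, our plans have total distance $O(nm)$. In almost all instances, $\Omega(n)$ robots must travel from the left third to the right third, again by [14]. The optimal distance is then $\Omega(nm)$.

Since $\kappa(1)=b$, the condition forces $b=\Omega(a+\log m)$. Conversely, it holds when $X$ consists of the first $a$ columns, the powers of two, and column $m$. ∎

## VI. Limits of the Extension to Total Distance

On full grids, one plan is constant factor optimal for both objectives on a typical instance [1]. We show that no algorithm, whatever its running time, can give this guarantee on all aisle grids.

**Theorem 13.** *There are arbitrarily large fully occupied aisle grids with ten rows on which almost all instances have the following property. Every plan has makespan or total distance $\Omega(\sqrt{\log n/\log\log n})$ times the respective optimum.*

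*Proof.* For large $k$, put $r=\lceil\sqrt{\log k/\log\log k}\rceil$ and $m=rk+1$. Let $h$ be the largest power of two with $h\le m/\log m$. Then $2\le h\le\min\{k/2,L/2\}$. Take $a=10$ and

$$X=\{1,k+1,\dots,rk+1\}\cup\{h\}.$$

Here $\kappa(s)\ge\min\{r,\lfloor m/s\rfloor\}$. By Theorem 3, every instance has optimal makespan $O(m\log m/r)$.

**The optimal distance is $O(m^2)$.** We modify the permutation of $S$ in the proof of Theorem 3. Use Lemma 10 with $i_0=\log h$. Since $\beta-i_0=O(\log\log m)=O(r)$, we have $\mu=O(1)$. Thus $O(1)$ passes, of total distance $O(m^2)$, align all time bits $i\ge i_0$.

By Lemma 6, the lower time bits can be aligned by permuting blocks of $h$ consecutive slots in the stores. Rotate the store rings to bring these blocks successively into the first $h$ columns. Permute them there by applying Theorem 3 to the subgraph $G(h,10,\{1,h\})$. Finally, rotate back. All robots that are not live are restored.

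Each application takes $O(h\log h)$ steps and moves at most $10h$ robots per step. The total distance of this phase is

$$O\big(m^2+(m/h)h^2\log h\big)=O(m^2).$$

Aligning the lane bits and covering the grid increase the distance by only a constant factor.

**Few instances have a plan that is both fast and short.** Consider plans with makespan at most $T$ and total distance at most $D$. A step is a circulation, and the vertical edges form a forest. So a step is determined by stating, for each corridor, whether it moves left, moves right, or rests.

The ten corridors of the first gap allow at most $3^{10T}$ patterns. Each of the other $10r$ corridors has length at least $k/2$. Together they are therefore used at most $2D/k$ times, and their number of patterns is at most

$$\sum_{j\le2D/k}\binom{10rT}{j}2^j\le r^{2D/k}(1+2/r)^{10rT}\le r^{2D/k}e^{20T}.$$

These plans thus solve at most $2^{45T}r^{2D/k}$ instances. Set

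$$T=\Big\lfloor\frac{n\log n}{200}\Big\rfloor,\qquad D=\frac{kn\log n}{8\log r}.$$

The count is then at most $n^{n/2}$, which is at most $2^{-n}n!$ for large $n$.

For almost all instances, every plan therefore exceeds makespan $T$ or distance $D$. In the first case, its makespan is $\Omega(r)$ times the optimum. In the second, its distance is $\Omega(\log m/(r\log r))=\Omega(r)$ times the optimum. ∎

## VII. Conclusion and Future Work

We determined, up to an absolute constant, the worst-case and typical makespan of every fully occupied aisle grid with at least ten rows. In this class, average case constant factor makespan optimality does not require well-connectedness. Simultaneous optimality in time and distance can fail.

Our upper bound does not cover $3\le a\le9$. Some restriction on $a$ is necessary: $G(m,2,\{1,2,m\})$ is a cycle with a chord of span three and needs $\Theta(n^2)$ steps [7], which exceeds our formula. It also remains open to find a corresponding formula for total distance, and to treat layouts with long corridors in both directions.
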